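# The Minimax Price of Removing Weak-instrument Bias for Sample Local Average Treatment Effects in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When few units in a randomized experiment comply with their assignment, the usual estimators of the sample local average treatment effect (LATE) are biased, and averaging over sites does not remove the bias. This paper determines the cost of removing it. The minimum is taken over all designs and all estimators, for $n$ units with bounded outcomes and at least $m$ compliers. We give the minimax variance of unbiased estimation in closed form for every $n$ and $m$. It is of order $1/n$ when the fraction of compliers exceeds $0.1439\ldots$, and exponentially large below that value. We then find the trade-off between bias and mean squared error, up to constants in the exponent. Finally, we obtain the minimax rate for the average of the sample LATEs of $J$ sites. With $F=m^2/n$, this average can be estimated uniformly consistently if and only if $F\log^3(eJ)\to\infty$. The lower bounds cover rerandomized and response-adaptive designs.

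## 1 Introduction

In an experiment with non-compliance, a natural estimand is the average effect among the units that follow their assignment (Angrist et al., 1996). When compliers are rare, assignment is a weak instrument and the Wald estimator can be badly centered (Bound et al., 1995). This matters most when many small experiments are combined, because noise averages out and bias does not.

Work on the sample LATE has concentrated on confidence sets (Li and Ding, 2017; Kang et al., 2018; Aronow et al., 2024). Zhong et al. (2024) call the instrument strong when the fraction of compliers is significantly above a number $p_+$ chosen by the analyst. They compare complete randomization with rerandomization, and analyze separately 105 small walk lists from the experiments of Green et al. (2003). Their study raises three questions. Does any particular fraction of compliers separate strong from weak instruments? Can a better design compensate for a weak instrument? What can many weak sites reveal together?

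The closest earlier results are of three kinds. First, Hirano and Porter (2015) rule out unbiased estimation when the first stage is unrestricted. Andrews and Armstrong (2017) construct an unbiased estimator in the normal model with known covariance and known first-stage sign. In that model every unbiased estimator has infinite variance, however strong the instrument.

Second, exact finite-population minimax results are now available for linear estimands. Aronow and Lopatto (2026) treat unbiased estimation of a total. Hull (2026), Sudijono et al. (2026) and Karwa and Airoldi (2026) treat average treatment effects under full compliance.

Third, de Chaisemartin and Deeb (2026) study many small sites. Since site-level LATEs generally lack unbiased estimators in their sampling model, they consider summaries that weight sites by their first stages.

We develop the minimax theory for the sample LATE, whose denominator is unknown. We find the exact minimax variance of unbiased estimation and show that it has a critical fraction of compliers. We then quantify what is gained by tolerating some bias, and use the answer to obtain minimax rates for multi-site experiments.

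Several tools are borrowed. The reduction to independent assignment adapts a symmetrization argument used under full compliance, for example by Hull (2026). The estimators are built from the multilinear extension of Owen (1972). Polynomial approximation is paired with moment matching as in Wu and Yang (2019), and approximation on the integers is handled as in Buhrman et al. (1999). A cubed logarithm also arises in noisy population recovery (Polyanskiy et al., 2017; De et al., 2020).

Sections 2 and 3 describe the estimand and the designs. Sections 4 and 5 treat one experiment, without and with bias. Section 6 treats many sites, and Section 7 discusses limitations. All proofs are in the Supplementary Materials.

## 2 The Sample LATE

For unit $i=1,\dots,n$ and assignment $z\in\{0,1\}$, let $W_i(z)\in\{0,1\}$ be the treatment received and $Y_i(z)$ the outcome. These numbers are fixed, and we call their collection a population. With assignment $Z_i$, we observe $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$.

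**Assumption 1.** For every unit, (i) $W_i(1)\ge W_i(0)$; (ii) $Y_i(1)=Y_i(0)$ if $W_i(1)=W_i(0)$; (iii) $Y_i(0),Y_i(1)\in[0,1]$.

A unit with $W_i(1)>W_i(0)$ is a complier. Every other unit is an always-taker or a never-taker. Write $\Delta_i=Y_i(1)-Y_i(0)$ and let $k$ be the number of compliers. For $k\ge1$, the sample LATE is
$$\tau=\frac1k\sum_{i=1}^n\Delta_i\in[-1,1].$$

For integers $1\le m\le n$, let $\mathcal P(n,m)$ be the class of populations that satisfy Assumption 1 and have $k\ge m$. We measure instrument strength by
$$F=m^2/n.$$
This is approximately the noncentrality parameter of the first-stage $F$ statistic when $k=m$, the arms are equal, and about half of each arm takes the treatment.

The letters $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

## 3 Experimental Designs

A design assigns the units in a fixed order. The probability that $Z_i=1$ may be any known function of fixed covariates and of the assignments, treatments and outcomes of earlier units. Every distribution of $(Z_1,\dots,Z_n)$ is of this form, including complete randomization (CRE), stratified randomization and rerandomization. Estimators may use auxiliary randomness.

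Under Bernoulli randomization (BRE), the $Z_i$ are independent fair coin flips. Define the scores
$$\kappa_i=(2Z_i-1)(2W_i-1),\qquad \eta_i=(2Z_i-1)(2Y_i-1).$$
Under BRE, $E\eta_i=\Delta_i$. The score $\kappa_i$, which is the weight of Abadie (2003), equals $1$ for a complier and is a fair random sign for any other unit.

## 4 Estimation without Bias

### 4.1 A Family of Estimators

For $t\in[0,1]$, define
$$\widehat\tau(t)=\sum_{i=1}^n\eta_i\int_0^t\prod_{j\ne i}(1-s\kappa_j)\,ds.$$
Under BRE the scores of different units are independent, and only compliers have $E\eta_i\neq0$. Hence
$$E\widehat\tau(t)=k\tau\int_0^t(1-s)^{k-1}ds=\tau\{1-(1-t)^k\}.\tag{1}$$
In particular, $\widehat\tau(1)$ is unbiased. We now ask what this costs, and whether another design or estimator costs less.

### 4.2 The Exact Minimax Variance

Define
$$V^*(n,m)=\inf\ \sup_{\mathcal P(n,m)}\operatorname{Var}(T),$$
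where the infimum is over all designs and all estimators $T$ that are unbiased throughout $\mathcal P(n,m)$. Put
$$Q_{n,m}=\sum_{j=1}^{n-m}\binom{n-m}{j}\binom{m+j}{j}^{-2}.$$

**Theorem 1.** For all $1\le m\le n$,
$$V^*(n,m)=\max\left\{4Q_{n,m},\ \ Q_{n,m}+\frac{1+Q_{n,m}}{m}\right\}.$$
BRE with the estimator $\widehat\tau(1)$ attains this value, simultaneously for all $m$.

For $m=n$ the formula gives $1/n$. After rescaling the outcomes, this is the known value under full compliance (see Karwa and Airoldi, 2026).

### 4.3 The Critical Fraction of Compliers

Define
$$p^*=\max_{0<s<1}\frac{\log(1+s^2)}{\log(1+s^2)-2\log(1-s)}=0.1439\ldots$$
and
$$I(p)=\max_{0\le s<1}\{(1-p)\log(1+s^2)+2p\log(1-s)\}.$$
Then $I(p)>0$ exactly when $p<p^*$.

**Theorem 2.** Fix $p\in(0,1)$, let $m=\lceil pn\rceil$, and let $n\to\infty$.

(i) (Above the threshold) If $p>p^*$, then $nV^*(n,m)\to\max\{4(1-p),1\}/p^2$.

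(ii) (At or below the threshold) If $p\le p^*$, then $V^*(n,m)\to\infty$ and $n^{-1}\log V^*(n,m)\to I(p)$.

The limit in (i) agrees with the largest delta-method variance of the Wald-type ratio $\sum_i\eta_i/\sum_i\kappa_i$. Above $p^*$, unbiasedness therefore costs nothing to first order in the worst case. Below $p^*$, its cost is exponential under every design. The normal model, in which the variance is always infinite, does not show this transition.

The transition is visible at $n=200$, the main sample size in the simulations of Zhong et al. (2024). Theorem 1 gives $V^*(200,40)\approx0.48$. For $m=20$, the single term $j=67$ already gives $V^*(200,20)>10^{12}$.

## 5 Estimation with Bias

For $L\ge1$, define
$$B^*(n,m,L)=\inf\ \sup_{\mathcal P(n,m)}|ET-\tau|,$$
where the infimum is over all designs and estimators with $E(T-\tau)^2\le e^L$ throughout $\mathcal P(n,m)$. Put
$$\Psi(L)=F^{1/4}L^{3/4}+n^{-1/2}L^{3/2}.$$
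The following theorem gives the smallest bias attainable within this budget.

**Theorem 3.** There is a universal $c_0>0$ such that, whenever $L\ge1$ and $F+L\le c_0n$,
$$c\,e^{-C\{F+\Psi(L)\}}\le B^*(n,m,L)\le C\,e^{-c\{F+\Psi(L)\}}.$$

A restriction of this kind is necessary, since $B^*=0$ once $e^L\ge V^*(n,m)$. The exponent has three regimes.

| Range of $L$ | Order of $F+\Psi(L)$ | Method that attains it |
|---|---|---|
| $L\le F$ | $F$ | the truncated estimator $\widehat\tau(m/n)$ |
| $F\le L\le(m^2n)^{1/3}$ | $F^{1/4}L^{3/4}$ | Chebyshev extrapolation of $\widehat\tau(t)$ |
| $L\ge(m^2n)^{1/3}$ | $n^{-1/2}L^{3/2}$ | extrapolation that uses the fact that $k$ is an integer |

## 6 Inference with Many Sites

### 6.1 The Minimax Rate

Consider $J$ sites, each with a population in $\mathcal P(n,m)$, and with sample LATEs $\tau_1,\dots,\tau_J$. The estimand is
$$\overline\tau=\frac1J\sum_{j=1}^J\tau_j.$$
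The pooled Wald estimator has a different target, which weights sites by their numbers of compliers. If compliers have the same average treatment effect as other units within each site, $\overline\tau$ is the average effect for all units (compare Aronow and Carnegie, 2013).

Let $R^*(n,m,J)$ be the minimax mean squared error for $\overline\tau$, over all designs for the $Jn$ units and all estimators. No restriction on bias is imposed.

**Theorem 4.** Let $L=\log(eJ)$ and $\Lambda=\min\{\Psi(L),L\}$. In (i)–(iii), suppose that $m\le n/2$.

(i) (Strong sites) If $F\ge L$, then $c/(JF)\le R^*\le C/(JF)$.

(ii) (Weak sites) If $F<L$, then $c\,e^{-C\Lambda}\le R^*\le C\,e^{-c\Lambda}$.

(iii) (Consistency) Along any sequence of triples $(n,m,J)$, $R^*\to0$ if and only if $FL^3\to\infty$.

(iv) (Exact constant) For fixed $1\le m\le n$, $JR^*(n,m,J)\to V^*(n,m)$ as $J\to\infty$.

For $J=1$, part (iii) is the familiar requirement $F\to\infty$. More sites relax it, but only by the factor $\log^3(eJ)$. If each site is only known to contain a complier, consistency requires that $\log J$ be of larger order than $n^{1/3}$.

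Parts (i) and (ii) show that no fixed rule such as $F>10$ gives the parametric rate. If $F=o(\log J)$ and $\log J=o(n)$, the minimax error decreases more slowly than every power of $J$. Part (iv) shows that the variance in Theorem 1 is also the efficiency bound for estimators that are allowed to be biased.

### 6.2 Confidence Intervals

Let $\ell^*$ be the smallest worst-case expected length of an interval for $\overline\tau$, over all designs and all intervals whose coverage is at least $1-\alpha$ throughout the class.

**Proposition 1.** Let $m\le n/2$ and $0<\alpha\le0.1$. Then $(\ell^*)^2$ satisfies the bounds in Theorem 4(i)–(ii), with the upper bounds divided by $\alpha$. For fixed $\alpha$, valid intervals can shrink uniformly if and only if $FL^3\to\infty$.

### 6.3 Complete Randomization and One-sided Non-compliance

The upper bounds above use BRE. The weak-site rate remains available in the usual stratified experiment.

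**Proposition 2.** Suppose that the sites independently use CRE, each treating between $n/4$ and $3n/4$ units. If $F<L\le n$, some estimator has worst-case mean squared error at most $Ce^{-c\Lambda}$.

The lower bounds use both always-takers and never-takers. The next result shows that this is essential.

**Proposition 3.** Suppose it is known that $W_i(0)=0$ for all units. Under BRE, some unbiased estimator of $\overline\tau$ has variance at most $8(1+1/F)/J$.

Denying the control group access to treatment, as in Green et al. (2003), thus removes a barrier that no choice of assignment probabilities can remove.

## 7 Discussion

The three questions of the Introduction have the following answers. For unbiased estimation, the fraction $p^*\approx14.4\%$ separates strong from weak instruments. No design improves on independent fair coins in the worst case. Many weak sites determine their average LATE exactly when $F\log^3(eJ)$ diverges.

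Theorems 1, 2 and 4(iv) have exact constants. The constants in the exponents of Theorems 3 and 4(ii) are not matched, and the extrapolated estimator is not tuned for practical use. The biased estimators need the lower bound $m$ as an input. All results concern the worst case, so they do not preclude gains from covariates in particular populations.

## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *J. Econometrics* 113, 231–263.

Andrews, I. and Armstrong, T. B. (2017). Unbiased instrumental variables estimation under known first-stage sign. *Quantitative Economics* 8, 479–503.

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *JASA* 91, 444–455.

Aronow, P. M. and Carnegie, A. (2013). Beyond LATE: Estimation of the average treatment effect with an instrumental variable. *Political Analysis* 21, 492–506.

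Aronow, P. M., Chang, H. and Lopatto, P. (2024). Randomization-based confidence sets for the local average treatment effect. arXiv:2404.18786.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Bound, J., Jaeger, D. A. and Baker, R. M. (1995). Problems with instrumental variables estimation when the correlation between the instruments and the endogenous explanatory variable is weak. *JASA* 90, 443–450.

Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. *Proc. 40th FOCS*, 358–368.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 970–983.

De, A., O'Donnell, R. and Servedio, R. A. (2020). Sharp bounds for population recovery. *Theory of Computing* 16.

de Chaisemartin, C. and Deeb, A. (2026). Estimating treatment-effect heterogeneity across sites, in multi-site randomized experiments with few units per site. arXiv:2405.17254.

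DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Green, D. P., Gerber, A. S. and Nickerson, D. W. (2003). Getting out the vote in local elections. *J. Politics* 65, 1083–1096.

Hirano, K. and Porter, J. R. (2015). Location properties of point estimators in linear instrumental variables and related models. *Econometric Reviews* 34, 720–733.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Kang, H., Peck, L. and Keele, L. (2018). Inference for instrumental variables: a randomization inference approach. *JRSS A* 181, 1231–1254.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *JASA* 112, 1759–1769.

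Owen, G. (1972). Multilinear extensions of games. *Management Science* 18, 64–79.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proc. COLT*.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.

Zhong, Z., Johansson, P. and Zhang, J. L. (2024). A two-stage inference procedure for sample local average treatment effects in randomized experiments. arXiv:2409.13300.

---

# Supplementary Materials

## A Lemmas and Their Proofs

Write $\|X\|=(EX^2)^{1/2}$ and $\kappa_S=\prod_{i\in S}\kappa_i$. Let $\mathrm{Ch}_d$ be the Chebyshev polynomial, so that $\mathrm{Ch}_d(\cos u)=\cos du$ and $\mathrm{Ch}_d(\cosh u)=\cosh du$. We use two published facts about a real polynomial $G$ of degree at most $D$.

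**(F1)** (Bernstein; see DeVore and Lorentz, 1993, Chapter 4.) If $|G|\le1$ on $[-1,1]$, then $|G(y)|\le\max_\pm|y\pm\sqrt{y^2-1}|^D$ for every complex $y$. In particular, $|G(\pm\cosh u)|\le e^{Du}$ for $u\ge0$.

**(F2)** (Coppersmith and Rivlin, 1992, in the form used by Buhrman et al., 1999.) If $M\ge D$ is a positive integer and $|G|\le1$ on $\{0,1,\dots,M\}$, then $|G|\le Ce^{CD^2/M}$ on $[0,M]$.

The first lemma reduces every design to BRE. It applies to one site or to all $Jn$ units.

**Lemma S1.** For every design and estimator $T$, there is a randomized estimator $T^*$ under BRE that uses only the scores and has the following property. Under any population $P$, the law of $T^*$ is a mixture of the laws of $T$ under populations that satisfy Assumption 1 and have the same compliers and the same $\Delta_i$ as $P$.

**Proof.** Define the mirror image of unit $i$ by
$$W_i'(z)=1-W_i(1-z),\qquad Y_i'(z)=1-Y_i(1-z).$$
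Mirroring preserves Assumption 1, complier status and $\Delta_i$. The scores of the mirror image under assignment $z$ equal those of the original unit under assignment $1-z$.

Mirror each unit of $P$ independently with probability $1/2$, and run the given design. Whether unit $i$ is mirrored is independent of $Z_i$ and of the data of earlier units. Conditionally on these, $(\kappa_i,\eta_i)$ therefore has the law that it has under BRE and $P$. Also, $(W_i,Y_i)$ is a known function of $(Z_i,\kappa_i,\eta_i)$.

This experiment can thus be simulated from BRE scores. For $i=1,2,\dots$, draw a new $Z_i$ from the design given the simulated past, and compute $(W_i,Y_i)$ from it and from $(\kappa_i,\eta_i)$. Let $T^*$ be $T$ applied to the simulated data. $\square$

The worst-case bias, mean squared error and error probabilities of $T^*$ are at most those of $T$. All lower bounds below are therefore proved for estimators based on BRE scores.

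**Lemma S2.** Under BRE the following hold.

(a) Let $k\ge1$ and let $\mathcal N$ be the set of non-compliers. For $i\in\mathcal N$, let $\sigma_i=(2W_i-1)(2Y_i-1)$, a fixed number in $[-1,1]$, and let $\overline\sigma_S$ be its mean over $S\subseteq\mathcal N$. For a complier, let $b_i=Y_i(1)+Y_i(0)-1$. Then
$$\operatorname{Var}\widehat\tau(1)=\sum_{\emptyset\ne S\subseteq\mathcal N}(\tau-\overline\sigma_S)^2\binom{k+|S|}{k}^{-2}+\frac{1+Q_{n,k}}{k^2}\sum_{i\notin\mathcal N}b_i^2.$$

(b) For every population, even one with no compliers, $\|\widehat\tau(t)\|\le2e^{2nt^2}$.

(c) If $F\ge1$, then throughout $\mathcal P(n,m)$ the estimator $\widehat\tau(m/n)$ has absolute bias at most $e^{-F}$ and standard deviation at most $33/\sqrt F$.

**Proof.** For a complier, $\eta_i=\Delta_i+(2Z_i-1)b_i$. For a non-complier, $\eta_i=\sigma_i\kappa_i$. Put $\beta=\sum_{i\notin\mathcal N}(2Z_i-1)b_i$. Expanding the products gives $\widehat\tau(t)=\int_0^t\{H_1(s)+H_2(s)\}\,ds$, where
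$$H_1(s)=(1-s)^{k-1}(k\tau+\beta)\sum_{S\subseteq\mathcal N}(-s)^{|S|}\kappa_S,$$
$$H_2(s)=(1-s)^k\sum_{\emptyset\ne S\subseteq\mathcal N}(-s)^{|S|-1}|S|\,\overline\sigma_S\,\kappa_S.$$
If $k=0$, take $H_1=0$. The variables $\kappa_S$ and $(2Z_i-1)\kappa_S$, for $S\subseteq\mathcal N$ and $i\notin\mathcal N$, are orthonormal.

(a) The beta integral gives
$$k\int_0^1s^j(1-s)^{k-1}ds=\binom{k+j}{j}^{-1},\tag{S.1}$$
and for $j\ge1$ the integral $j\int_0^1s^{j-1}(1-s)^kds$ has the same value. Hence
$$\widehat\tau(1)-\tau=\sum_{S\ne\emptyset}\frac{(-1)^{|S|}(\tau-\overline\sigma_S)}{\binom{k+|S|}{k}}\kappa_S+\frac\beta k\sum_S\frac{(-1)^{|S|}}{\binom{k+|S|}{k}}\kappa_S.$$
Orthonormality gives the formula.

(b) Let $N=n-k$. Since $|k\tau+\beta|\le k$, we have $\|H_1(s)\|\le k(1-s)^{k-1}e^{ns^2/2}$. Its integral over $[0,t]$ is at most $e^{nt^2/2}$. Next,
$$\sum_{j\ge1}\binom Njj^2s^{2j-2}=N(1+Ns^2)(1+s^2)^{N-2},$$
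so that
$$\|H_2(s)\|^2\le(1-s)^{2k}\,n(1+ns^2)e^{ns^2}.\tag{S.2}$$
The integral of $\|H_2\|$ is therefore at most $t\sqrt n\,e^{nt^2}\le e^{2nt^2}$. Minkowski's inequality gives the claim.

(c) The bias bound follows from (1). Since $(1+s^2)^N-1\le ns^2e^{ns^2}$ and $\sum b_i^2\le n$,
$$\operatorname{Var}H_1(s)\le(1-s)^{2k-2}\,n(1+k^2s^2)e^{ns^2}.$$
Combine this with (S.2) and $\sqrt n\le k$. For $s\le m/n\le k/n$, the standard deviation of $H_1(s)+H_2(s)$ is at most
$$2\sqrt n(1+ks)e^{1-ks+ns^2/2}\le2e\sqrt n(1+ks)e^{-ks/2}.$$
The integral of the right side over $[0,\infty)$ is $12e\sqrt n/k\le33/\sqrt F$. $\square$

The next lemma constructs the extrapolated estimator.

**Lemma S3.** Let $d$ be an integer with $1\le d\le n$. Put $\delta=(nd)^{-1/2}$ and $\rho=e^{-\delta}$. There is a polynomial $G(x)=\sum_{l=0}^{4d}a_lx^l$ such that
$$G(1)=1,\qquad\sum_l|a_l|\le e^{12d},\qquad|G(\rho^k)|\le2e^{-\Psi(d)}\ \text{ for all integers }k\ge m.$$
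Under BRE, the estimator $\widetilde\tau_d=\sum_la_l\,\widehat\tau(1-\rho^l)$ has absolute bias at most $2e^{-\Psi(d)}$ and mean squared error at most $e^{91d}$ throughout $\mathcal P(n,m)$.

**Proof.** Note that $\Psi(d)=d\sqrt{m\delta}+d^2\delta$ and $d\delta\le1$. Let $r=\lfloor d^2\delta\rfloor\le d$. For $1\le j\le r$, put $d_j=\lceil(j\delta)^{-1/2}\rceil$. Since $j\delta\le1$,
$$1-\cos\frac{\pi}{2d_j}\le\frac{\pi^2}{8}j\delta\le2(1-e^{-1})j\delta\le2(1-\rho^j).$$
So there is $\gamma_j\in(0,2]$ with $1-\gamma_j(1-\rho^j)=\cos\{\pi/(2d_j)\}$. The polynomial $G_j(x)=\mathrm{Ch}_{d_j}\{1-\gamma_j(1-x)\}$ is bounded by $1$ in absolute value on $[0,1]$, equals $1$ at $x=1$, and vanishes at $\rho^j$. Moreover, $\sum_jd_j\le r+2\sqrt{r/\delta}\le3d$.

Let $u=\max(m,r+1)$ and define
$$G(x)=\frac{\mathrm{Ch}_d(2x\rho^{-u}-1)}{\mathrm{Ch}_d(2\rho^{-u}-1)}\prod_{j=1}^rG_j(x).$$
This polynomial has degree at most $4d$, with $G(1)=1$ and $|G|\le1$ on $[0,1]$.

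If $m\le k<u$, then $k\le r$ and $G(\rho^k)=0$. If $k\ge u$, the numerator at $x=\rho^k$ is at most $1$ in absolute value. Because $\cosh(2\sqrt y)\le2e^y-1$ for $y\ge0$, the denominator is at least $\frac12\exp(2d\sqrt{u\delta})$. Since $u\ge\max(m,d^2\delta)$, we have $2d\sqrt{u\delta}\ge\Psi(d)$. This proves the bound on $|G(\rho^k)|$.

By (F1) with $y=2x-1$, $|G(x)|\le7^{4d}$ on the complex unit circle. Cauchy's estimate gives $\sum|a_l|\le(4d+1)7^{4d}\le e^{12d}$.

By (1), $E\widetilde\tau_d=\tau\{1-G(\rho^k)\}$, which gives the bias bound. Since $1-\rho^l\le4\sqrt{d/n}$, Lemma S2(b) gives $\|\widetilde\tau_d\|\le2e^{44d}$. Thus $\|\widetilde\tau_d-\tau\|^2\le9e^{88d}\le e^{91d}$. $\square$

We now describe the populations used for lower bounds. From here on, $N=n-m$.

Let $\mathcal P_0\subseteq\mathcal P(n,m)$ consist of the following $2^n$ populations. Each of the first $m$ units is a complier with effect $1$ or $-1$. Each of the last $N$ units is either a complier with effect $-1$ or a never-taker with outcome $1$. The last $N$ units always have $\eta_i=-\kappa_i$, so the scores are determined by
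$$X=(\eta_1,\dots,\eta_m,\kappa_{m+1},\dots,\kappa_n)\in\{-1,1\}^n.$$
The $2^n\times2^n$ matrix with entries $\Pr_P(X=x)$, $P\in\mathcal P_0$, is a Kronecker product of $m$ identity matrices and $N$ copies of $\left(\begin{smallmatrix}1&0\\1/2&1/2\end{smallmatrix}\right)$. **This matrix is invertible.**

Two populations will be extremal. In both, the last $N$ units are never-takers with outcome $1$. In $P_a$, the first $m$ units are compliers with effect $1$. In $P_b$, they are compliers with $Y_i(0)=Y_i(1)=1$. Under either one, the scores are determined by $X\in\{-1,1\}^n$ in the same way as above.

For $0\le h\le N$, let $\Pi_h$ be the prior that starts from $P_a$ and turns a uniformly chosen set of $h$ never-takers into compliers with effect $-1$. Under $\Pi_h$, $\tau=2m/(m+h)-1$. Converting a fixed set $H$ gives the likelihood ratio $\prod_{i\in H}(1+\kappa_i)$ relative to $P_a$. Averaging over $H$, the likelihood ratio of the scores under $\Pi_h$ is
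$$\sum_{S\subseteq\{m+1,\dots,n\}}\binom h{|S|}\binom N{|S|}^{-1}\kappa_S.\tag{S.3}$$
We will also use the elementary bound
$$\binom hj^2\binom Nj^{-1}\le\frac{(h^2/N)^j}{j!}\qquad(0\le h,j\le N).\tag{S.4}$$

**Lemma S4.** Let $d$ be an integer with $10^4F\le d\le10^{-4}n$. There are two priors on $\mathcal P_0$ whose means of $\tau$ differ by at least $ce^{-C\Psi(d)}$, and whose score distributions $f_+,f_-$ satisfy $\sum_x|f_+(x)-f_-(x)|\le e^{-d}$.

**Proof.** Let $M=\lfloor\sqrt{nd}/20\rfloor$. The hypothesis gives
$$M\ge5d,\qquad M\ge5m,\qquad M\ge\sqrt{nd}/25,\qquad M\le n/2\le N,\qquad M^2/N\le e^{-5}d.$$
Let $\varepsilon$ be the smallest uniform error in approximating $k\mapsto m/k$ on $K=\{m,\dots,m+M\}$ by a polynomial of degree less than $d$. Let $q$ be a polynomial that attains it.

We first bound $\varepsilon$ from below. Put $M'=m+M$, $l=\lceil\sqrt{M'/m}\,\rceil$ and
$$w(x)=\frac{M'\{1-\mathrm{Ch}_l(1-2x/M')\}}{2l^2x}.$$
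This is a polynomial of degree $l-1$. Since $\mathrm{Ch}_l'(1)=l^2$, we have $w(0)=1$. Also $0\le w(x)\le m/x$ on $(0,M']$. Hence
$$G(x)=\{1-xq(x)/m\}\,w(x)$$
satisfies $G(0)=1$ and $|G|\le\varepsilon$ on $K$. Its degree $D$ is at most $d+\sqrt{2M/m}\le M$.

By (F2), $|G|\le C\varepsilon e^{CD^2/M}$ on $[m,M']$. The increasing affine map of this interval onto $[-1,1]$ sends $0$ to $-(1+2m/M)$, and $1+2m/M\le\cosh(2\sqrt{m/M})$. By (F1),
$$1\le C\varepsilon\exp\{CD^2/M+2D\sqrt{m/M}\}.$$
Here $D^2/M\le2d^2/M+4$ and $D\sqrt{m/M}\le d\sqrt{m/M}+\sqrt2$. Since $M\ge\sqrt{nd}/25$, we obtain $\varepsilon\ge ce^{-C\Psi(d)}$.

By linear programming duality, there are real numbers $\nu_k$, $k\in K$, with
$$\sum_k|\nu_k|=2,\qquad\sum_k\nu_kk^j=0\ \ (0\le j<d),\qquad\sum_k\nu_k\frac mk=2\varepsilon.$$
The positive and negative parts $\nu^\pm$ are probability vectors. Take the priors $\sum_k\nu_k^\pm\Pi_{k-m}$. Their means of $\tau$ differ by $4\varepsilon$.

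Finally, $\binom{k-m}{j}$ is a polynomial of degree $j$ in $k$. The Cauchy–Schwarz inequality under $P_a$, together with (S.3) and (S.4), gives
$$\Big(\sum_x|f_+-f_-|\Big)^2\le\sum_{j=d}^{M}\binom Nj^{-1}\Big\{\sum_k\nu_k\binom{k-m}j\Big\}^2\le4\sum_{j\ge d}\frac{(e^{-5}d)^j}{j!}\le4\sum_{j\ge d}e^{-4j}\le e^{-2d}.\qquad\square$$

Call $r>0$ *unavoidable* if, for every design and estimator, there are site populations in $\mathcal P(n,m)$ for which $\Pr(|T-\overline\tau|\ge r)\ge1/4$. If $r$ is unavoidable, then $R^*\ge r^2/4$.

**Lemma S5.** If $m\le n/2$, then $c\{J\max(F,1)\}^{-1/2}$ is unavoidable.

**Proof.** Under the null hypothesis, every site is $P_a$ and $\overline\tau=1$. Under the alternative, $g$ uniformly chosen sites are instead drawn independently from $\Pi_h$. Then $\overline\tau=1-2gh/\{J(m+h)\}$. Let $\chi^2$ be the chi-square divergence of the alternative score distribution from the null one.

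If $N\ge4J$, take $g=J$ and $h=\lfloor\frac12\sqrt{N/J}\rfloor$. By (S.3) and (S.4), $1+\chi^2\le e^{Jh^2/N}\le e^{1/4}$.

If $N<4J$, take $h=1$ and $g=\max\{1,\lfloor\frac12\sqrt{JN}\rfloor\}\le J$. A chosen site has likelihood ratio $1+\overline\kappa$, where $\overline\kappa$ is the mean of its last $N$ scores $\kappa_i$ and has null variance $1/N$. Expanding over sets of sites as in (S.3),
$$1+\chi^2=\sum_{j=0}^g\binom gj^2\binom Jj^{-1}N^{-j}.$$
This equals $1+1/(JN)$ if $g=1$. Otherwise it is at most $e^{g^2/(JN)}\le e^{1/4}$.

In all cases $\chi^2\le1$, so the total variation distance is at most $1/2$. Every test then has average error probability at least $1/4$. Applying this to the test that selects the value of $\overline\tau$ nearer to $T$ shows that $gh/\{J(m+h)\}$ is unavoidable. The claim follows from $gh\ge\sqrt{JN}/4$, $h\le\sqrt n$ and $N\ge n/2$. $\square$

## B Proofs of Theorems and Propositions

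**Proof of Theorem 1.** For a complier, $\Delta_i+b_i=2Y_i(1)-1$ and $\Delta_i-b_i=1-2Y_i(0)$. Hence $|\Delta_i|+|b_i|\le1$, and $\sum b_i^2\le k(1-|\tau|)$. By Lemma S2(a),
$$\operatorname{Var}\widehat\tau(1)\le(1+|\tau|)^2Q_{n,k}+(1-|\tau|)\frac{1+Q_{n,k}}k.$$
The right side is convex in $|\tau|\in[0,1]$, so it is largest at $|\tau|=0$ or $|\tau|=1$. Since $Q_{n,k}$ is non-increasing in $k$, the stated maximum is an upper bound throughout $\mathcal P(n,m)$. By Lemma S2(a), the variance equals $4Q_{n,m}$ at $P_a$, and equals $Q_{n,m}+(1+Q_{n,m})/m$ at $P_b$.

For the lower bound, let $T$ be unbiased under some design, and take $T^*$ from Lemma S1. Let $U(x)$ be the mean of $T^*$ given $X=x$, which does not depend on the population. Both $U$ and $\widehat\tau(1)$ are unbiased on $\mathcal P_0$. By invertibility, they agree at every $x\in\{-1,1\}^n$. It follows that $\operatorname{Var}T^*\ge\operatorname{Var}\widehat\tau(1)$ at both $P_a$ and $P_b$. $\square$

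**Proof of Theorem 2.** Write $Q=Q_{n,m}$. By (S.1),
$$1+Q=m^2\int_0^1\!\!\int_0^1(1+st)^N(1-s)^{m-1}(1-t)^{m-1}\,ds\,dt.\tag{S.5}$$
We use $(1+st)^2\le(1+s^2)(1+t^2)$ in both parts.

(i) Let $r^*=p^*/(1-p^*)$. By the definition of $p^*$, $1+s^2\le(1-s)^{-2r^*}$ on $[0,1)$. Put
$$\gamma=m-r^*N=\frac{m-p^*n}{1-p^*},$$
which is positive and of order $n$. The linear term of $(1+st)^N$ contributes $N/(m+1)^2$ to (S.5). Since $0\le(1+x)^N-1-Nx\le N^2x^2(1+x)^N$ for $x\ge0$,
$$0\le Q-\frac N{(m+1)^2}\le m^2N^2\left\{\int_0^1s^2(1-s)^{\gamma-1}ds\right\}^2\le\frac{4m^2N^2}{\gamma^6}=O(n^{-2}).$$
Thus $nQ\to(1-p)/p^2$, and Theorem 1 gives the limit.

(ii) Let
$$\phi(s,t)=(1-p)\log(1+st)+p\log(1-s)+p\log(1-t).$$
Then $\phi(s,t)\le\{\phi(s,s)+\phi(t,t)\}/2\le I(p)$. For $n>1/p$, the integrand in (S.5) is at most $2^{1/p}e^{(n-1/p)\phi(s,t)}\le2^{1/p}e^{nI(p)}$.

Since $p\le p^*$, the maximum $I(p)$ is attained at some $(s_0,s_0)$ with $0<s_0<1$. When $p=p^*$, take the maximizer in the definition of $p^*$. The gradient of $\phi$ vanishes at this point, so $\phi\ge I(p)-O(1/n)$ on a square of side $n^{-1/2}$ around it. On that square the integrand is at least $\frac12e^{n\phi}$. Hence, for some $c_p>0$ and all large $n$,
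$$c_p\,n\,e^{nI(p)}\le1+Q\le2^{1/p}n^2e^{nI(p)}.$$
Theorem 1 gives $4Q\le V^*\le4Q+1$, which completes the proof. $\square$

**Proof of Theorem 3.** *Upper bound.* If $F\ge33^2$, Lemma S2(c) shows that $\widehat\tau(m/n)$ has mean squared error at most $2\le e^L$, so $B^*\le e^{-F}$. For smaller $F$, the estimator $0$ gives $B^*\le1$. Thus $B^*\le Ce^{-F}$ in all cases.

If $L<91$, then $\Psi(L)\le C(1+F)$ and this bound suffices. Otherwise, Lemma S3 with $d=\lfloor L/91\rfloor$ gives $B^*\le2e^{-c\Psi(L)}$. Take the geometric mean of the two bounds.

*Lower bound.* Let $A\ge10^4$ be a constant to be chosen, and put $d=\lceil A(F+L)\rceil$ and $c_0=1/(2A^2)$. Then $d\le n/A$, so Lemma S4 applies. Let $\Gamma\ge ce^{-C\Psi(d)}$ be the difference between the two prior means.

Suppose that $T$ has absolute bias at most $b$ and mean squared error at most $e^L$. Then $ET^2\le4e^L$ under each prior. With $U(x)=E(T\mid X=x)$, the Cauchy–Schwarz inequality gives
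$$\Gamma-2b\le\sum_x|U|\,|f_+-f_-|\le\Big\{\sum_xU^2(f_++f_-)\Big\}^{1/2}e^{-d/2}\le3e^{(L-d)/2}\le3e^{-d/4}.$$
Now $\Psi(d)=d\{(F/d)^{1/4}+(d/n)^{1/2}\}\le2A^{-1/4}d$ and $d\ge A$. For a large enough universal $A$, we therefore have $3e^{-d/4}\le\Gamma/2$, and so $b\ge\Gamma/4$. Finally, $d\le2A(F+L)$ and $F\le n$ imply $\Psi(d)\le C\{F+\Psi(L)\}$. $\square$

**Proof of Theorem 4.** Under BRE, the average of site estimators with absolute bias at most $b$ and variance at most $v$ has mean squared error at most $b^2+v/J$.

(i) Average the estimators $\widehat\tau(m/n)$. Since $F\ge L\ge1$, Lemma S2(c) applies and $e^{-2F}\le1/(JF)$. This gives the upper bound. Lemma S5 gives the lower bound.

(ii) *Upper bound.* If $L<182$, use $R^*\le1$. Otherwise put $d=\lfloor L/182\rfloor$. If $d\le n$, averaging $\widetilde\tau_d$ gives
$$R^*\le4e^{-2\Psi(d)}+e^{1-L/2}\le Ce^{-c\Lambda}.$$
If $d>n$, then $V^*\le2^{n+2}\le e^{L/2}$, and averaging $\widehat\tau(1)$ gives $R^*\le e^{1-L/2}$.

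*Lower bound.* We show that $ce^{-C\Lambda}$ is unavoidable. Since $F<L$, Lemma S5 shows that $ce^{-L}$ is unavoidable. Put $d=\lceil10^4L\rceil$. If $d>10^{-4}n$, then $L\ge cn$, so $\Lambda\ge cL$ and we are done.

Otherwise Lemma S4 applies. Since $F<L\le n$, we have $\Psi(L)\le2L$, and hence $\Psi(d)\le C\Lambda$. The prior means thus differ by some $\Gamma\ge ce^{-C\Lambda}$. If $\Gamma<20/\sqrt J$, then $e^{-L}\ge c\Gamma^2$, and we are again done.

Suppose that $\Gamma\ge20/\sqrt J$. Draw all sites independently from one of the two priors. The two joint score distributions are within total variation distance $Je^{-d}/2\le0.01$. The test that selects the prior mean nearer to $T$ therefore has average error probability at least $0.495$. On an error, $T$ is at least $\Gamma/2$ from the correct prior mean.

By Chebyshev's inequality, $\overline\tau$ is more than $\Gamma/4$ from that mean with probability at most $16/(J\Gamma^2)\le0.04$. So $|T-\overline\tau|\ge\Gamma/4$ has average probability at least $0.455$, and $\Gamma/4$ is unavoidable.

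(iii) Put $y=FL^3$. If $F\ge L$, then $y^{1/4}\le JF\le ye^y$. If $F<L$, then $y^{1/4}\le L$ and $\Psi(L)=y^{1/4}+y^{1/2}/m$, so $y^{1/4}\le\Lambda\le y^{1/4}+y^{1/2}$. The claim follows from (i) and (ii).

(iv) Averaging $\widehat\tau(1)$ gives $JR^*\le V^*$. For the converse, write $U=\widehat\tau(1)$, and let $P^*\in\{P_a,P_b\}$ be a population at which $\operatorname{Var}U=V^*$. Fix $\varepsilon\in(0,1)$. Let $\pi_0$ put mass $1-\varepsilon$ on $P^*$ and spread mass $\varepsilon$ uniformly over $\mathcal P_0$.

Let $f_0>0$ be the distribution of $X$ under $\pi_0$, and let $\mu$ and $v$ be the mean and variance of $U$ under $f_0$. Then $v\ge(1-\varepsilon)V^*>0$.

By invertibility, there is a signed measure $\nu$ on $\mathcal P_0$ whose mixture of score distributions is $f_0(U-\mu)/v$. Its total mass is zero. For $|\theta|\le\theta_0$ with $\theta_0$ small, $\pi_\theta=\pi_0+\theta\nu$ is a prior with mass at least $1-\varepsilon$ on $P^*$. Its score distribution is
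$$f_\theta=f_0\{1+\theta(U-\mu)/v\}.$$
The Fisher information $\mathcal I(\theta)$ of this family is continuous, with $\mathcal I(0)=1/v$. Since $U$ is unbiased, $\tau$ has mean $\mu+\theta$ under $\pi_\theta$. Its variance under $\pi_\theta$ is at most $4\varepsilon$.

Draw $\theta$ from the density $\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$ on $[-\theta_0,\theta_0]$, whose Fisher information is $\pi^2/\theta_0^2$. Then draw the sites independently from $\pi_\theta$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the expected sample information and the prior information. Thus
$$E(T-\mu-\theta)^2\ge\Big\{J\max_{|\theta|\le\theta_0}\mathcal I(\theta)+\pi^2/\theta_0^2\Big\}^{-1}.$$
Also $E(\overline\tau-\mu-\theta)^2\le4\varepsilon/J$. Apply the triangle inequality, let $J\to\infty$, and then let $\theta_0\to0$. This gives
$$\liminf_{J\to\infty}\sqrt{JR^*}\ge\sqrt{(1-\varepsilon)V^*}-2\sqrt\varepsilon.$$
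Letting $\varepsilon\to0$ completes the proof. $\square$

**Proof of Proposition 1.** If $T$ has worst-case mean squared error $R$, Markov's inequality shows that $T\pm\sqrt{R/\alpha}$ has coverage at least $1-\alpha$. This gives the upper bounds.

Conversely, suppose that a valid interval has worst-case expected length $\ell<\infty$. Its length exceeds $10\ell$ with probability at most $0.1$. Its midpoint $T$ therefore satisfies $\Pr(|T-\overline\tau|>5\ell)\le0.2$ throughout the class. Hence $5\ell\ge r$ for every unavoidable $r$. The lower bounds in Theorem 4(i)–(ii) were obtained from such values of $r$. $\square$

**Proof of Proposition 2.** Consider first an ideal experiment at one site. Retain each unit independently with probability $1/8$, assign the retained units by BRE, and compute $\widehat\tau(t)$ from them alone. As in (1), its mean is $\tau\{1-(1-t/8)^k\}$.

For $1\le d\le n/1024$, take $a_l$ and $\rho$ from Lemma S3, and put
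$$T_0=\sum_la_l\,\widehat\tau\{8(1-\rho^l)\}.$$
The arguments are at most $32\sqrt{d/n}\le1$. The absolute bias of $T_0$ is at most $2e^{-\Psi(d)}$. Lemma S2(b), applied conditionally on the retained set, gives $\|T_0\|\le e^{Cd}$.

Under CRE, draw $n'\sim\operatorname{Bin}(n,1/8)$, and report $0$ if $n'>n/4$. Otherwise draw $n_1'\sim\operatorname{Bin}(n',1/2)$. Sample $n_1'$ units from the treatment arm and $n'-n_1'$ units from the control arm, without replacement, and compute $T_0$ from them.

Given their sizes, the two samples form a uniformly random pair of disjoint sets, exactly as in the ideal experiment. The resulting estimator therefore has the law of $T_0\,1\{n'\le n/4\}$. Hoeffding's inequality gives $\Pr(n'>n/4)\le e^{-n/32}$, so the additional bias is at most $e^{Cd-n/64}$.

The average over sites has mean squared error at most
$$\{2e^{-\Psi(d)}+e^{Cd-n/64}\}^2+e^{2Cd}/J.$$
Take $d=\lfloor c_1L\rfloor$ for a small enough universal $c_1$. Since $L\le n$, the display is at most $Ce^{-c\Lambda}$. If $d=0$, then $L$ is bounded and the estimator $0$ suffices. $\square$

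**Proof of Proposition 3.** Under the hypothesis, $2W_j$ has mean $1$ for a complier and equals $0$ for every other unit. The argument for (1) shows that
$$T=\sum_i\eta_i\omega_i,\qquad\omega_i=\int_0^1(1-2s)^{K_i}ds,\qquad K_i=\sum_{j\ne i}W_j,$$
is unbiased for the LATE of a site. Here $0\le\omega_i\le1/(K_i+1)$, and $K_i\sim\operatorname{Bin}(k',1/2)$ with $k'\in\{k-1,k\}$. Hence
$$E\omega_i^2\le E\frac2{(K_i+1)(K_i+2)}\le\frac8{(k'+1)(k'+2)}\le\frac8{k^2}.$$
The sum over compliers thus has second moment at most $8$.

The never-takers share one weight, which depends only on the assignments of the compliers. Their scores $\eta_i$ have mean zero and are independent of each other and of those assignments. Their sum is therefore orthogonal to the sum over compliers, and has second moment at most $8n/k^2$. So $ET^2\le8(1+1/F)$, and averaging over the independent sites gives the result. $\square$
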